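\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\NS}{\texttt{NoisySum}}
\allowdisplaybreaks

\begin{document}

\title{Instance-optimal Private Mean Estimation\\ Under All Coordinate Scalings at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang, Liang and Yi gave a $\rho$-zCDP estimator for the mean of points in $\{0,\dots,u-1\}^d$ that is instance-optimal in $\ell_2$ with ratio $\tilde O(\sqrt{d/\rho})$. Their guarantee is tied to the units in which the coordinates are recorded. We give a polynomial-time mechanism whose single output is, with probability $1-\beta$, instance-optimal under every weighting of the coordinates, with ratio $O(\sqrt{d\log(d\log(2u)/\beta)/\rho})$. For $\rho\le 1$ this is no larger than their ratio for the unweighted norm alone. It is smaller than the ratio of coordinate-wise estimation by a factor of about $\sqrt d$, and it is tight up to a constant. A special case of our results determines, up to constants, both the optimal ratio and the required sample size in the original $\ell_2$ problem.
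\end{abstract}

\section{Introduction}

A private mean is published once and then used by many people. Its coordinates may be incomes, ages and indicators of rare events. One reader cares about a few of them, another standardizes all of them, and a third converts them to other units. Each reader measures error in a different norm, and the curator knows none of these norms in advance.

Let $\D=\{x_i\}_{i\in[n]}$ be a dataset in $\U^d$, where $\U=\{0,\dots,u-1\}$ and $u\ge2$. Write $f(\D)=\frac1n\sum_i x_i$ for its mean and $w(\D)$ for its $\ell_2$ diameter. The main theorem of Huang, Liang and Yi \cite[Theorem 3.3]{HLY} gives a $\rho$-zCDP mechanism whose $\ell_2$ error is, with probability $1-\beta$,
\begin{equation}\label{eq:hly}
O\Big(\big(\sqrt{d/\rho}+\tau\big)\sqrt{\log\tfrac{nd}{\beta}}\Big)\cdot\frac{w(\D)}{n},
\qquad \tau=\sqrt{\log(du)\log\tfrac{d\log(du)}{\beta}\big/\rho},
\end{equation}
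provided that $n=\Omega(\tau\sqrt d)$. The mechanism adds isotropic noise, so one widely spread coordinate can drown all the others. This raises two questions. Can one output satisfy such a bound in every choice of units? And which of the logarithms are necessary? We answer both with one mechanism.

\subsection{Simultaneous Instance Optimality}

Following \cite{HLY}, call $\D'$ an \emph{in-neighbor} of $\D$ if it arises by overwriting at most one point of $\D$ with another point of $\D$. For a given norm, the benchmark is
\[
\mathcal R_{\text{in-nbr}}(\D)=\inf_{M'}\ \sup_{\D'}\ \inf\big\{\xi:\Pr[\|M'(\D')-f(\D')\|\le\xi]\ge2/3\big\},
\]
where $M'$ ranges over $\rho$-zCDP mechanisms and $\D'$ over in-neighbors of $\D$. For $\rho\le 1/8$ it equals the diameter of $\D$ in that norm divided by $n$, up to a factor of $2$ (Theorem~\ref{thm:bench}).

\begin{definition}\label{def:sim}
A mechanism $M$ has \emph{ratio $c$ for a family of norms} if, for every $\D$, with probability at least $1-\beta$, every norm in the family satisfies
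$\|M(\D)-f(\D)\|\le \frac cn\max_{i,i'}\|x_i-x_{i'}\|$.
\end{definition}

Fix a public partition of the coordinates into $k$ \emph{blocks} of sizes $d_1,\dots,d_k\ge1$, and let $x^{(j)}$ be the restriction of $x$ to block $j$. A block is a group of coordinates that share a unit. For weights $a\in\mathbb R_{>0}^k$ and $p\in[1,\infty]$, put
\[
\|x\|_{a,p}=\big\|\big(a_1\|x^{(1)}\|_2,\dots,a_k\|x^{(k)}\|_2\big)\big\|_p ,
\]
and let $w_{a,p}(\D)$ be the diameter in this norm. The case $k=1$ is the problem of \cite{HLY}. The case $k=d$ gives all weighted $\ell_p$ norms. By letting weights tend to zero, a ratio for all $a$ bounds the error on \emph{every subset} of the coordinates in terms of the diameter of the data on that subset.

For $k=d\ge 2$ and $p=2$, the two obvious approaches fall short. Isotropic noise has no finite ratio, because a constant coordinate must be reported exactly. Running a one-dimensional instance-optimal mechanism on each coordinate, with budget $\rho/d$, gives ratio $\tilde O(d/\sqrt\rho)$. The factor $d$ is real for this approach: on a dataset made of many copies of the standard basis vectors, each coordinate has range $1$, while the diameter is only $\sqrt2$. We know of no earlier mechanism with a better ratio for this family.

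\subsection{Our Results}

Throughout, $\beta\in(0,1/3]$, logarithms are natural unless marked, and
\[
L=\log\frac{k\log(2u)}{\beta},\qquad
c_p=k^{\max\{0,\,1/p-1/2\}}\sqrt{\frac{d+kL}{\rho}} .
\]
Our main result is Theorem~\ref{thm:main}. For $n=\Omega\big(\sqrt{(d\log u+k\log(k/\beta))/\rho}\big)$, it gives a $\rho$-zCDP mechanism such that, with probability $1-\beta$,
\[
\|M(\D)-f(\D)\|_{a,p}=O(c_p)\cdot w_{a,p}(\D)/n\qquad\text{for all $a$ and $p$ simultaneously.}
\]
The theorem is in fact sharper. In each norm, it attains the bias-plus-noise bound of clipping at the best threshold for that norm, so a single outlier is not charged the factor $c_p$. Together with the lower bounds of Section~\ref{sec:lb}, which assume $\rho\le1/8$, it has the following consequences.

\begin{enumerate}
\item \textbf{All scalings ($k=d$).} The optimal ratio for the family of all weighted $\ell_2$ norms is
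\[
\Theta\Big(\sqrt{d\log\big(d\log(2u)/\beta\big)/\rho}\Big).
\]
For each $p\in[1,2]$, the same output attains the optimal ratio $\Theta(d^{1/p}\sqrt{L/\rho})$ for the weighted $\ell_p$ norms. For $p>2$ it is optimal up to a factor $O(\sqrt L)$.

\item \textbf{The original problem ($k=1$).} The optimal ratio and the sample size needed for any finite ratio are, respectively,
\[
\Theta\Big(\sqrt{\big(d+\log\log(2u)+\log\tfrac1\beta\big)/\rho}\Big)
\qquad\text{and}\qquad
\Theta\Big(\sqrt{\big(d\log u+\log\tfrac1\beta\big)/\rho}\Big).
\]
Compared with \eqref{eq:hly}, the ratio no longer depends on $n$, and its dependence on $u$ is exponentially smaller.

\item \textbf{Any partition.} For $p=2$ the optimal ratio is $\Theta(\sqrt{(d+kL)/\rho})$. Thus up to $d/L$ independently scaled blocks cost only a constant factor.

\item \textbf{Rotations cannot be added.} For large $n$, the family of all norms $\|Ax\|_2$ requires ratio $\Omega(d^{3/2}\sqrt{\log u/\rho})$.
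\end{enumerate}

For $\rho\le1$, the hypothesis of \eqref{eq:hly} implies ours and forces $\log(nd/\beta)=\Omega(L)$. So Theorem~\ref{thm:main} implies \eqref{eq:hly} for \emph{every} choice of partition.

The results have some limits. For $k>1$, we prove that the term $kL$ is necessary only when $n\ge k\sqrt{L/\rho}$, and we do not prove that the term $k\log(k/\beta)$ in the sample size is necessary. For $\rho\le1$, the running time is $\tilde O(nd)$ when $k=1$ but $\tilde O(nd+n^2k)$ in general. Our constants are large, and we report no experiments.

The main idea is to let each user pay for its own sensitivity. The mechanism publishes one noise scale $s_j$ per block. A user whose point is too large for these scales is not clipped. Instead it picks a private \emph{surcharge} $\lambda_i$, which moves its entries to noisier buckets. We then privately find scales for which the total surcharge is $O(c_2^2)$ and each $s_j^2$ is at most about the $\lambda$-weighted sum of squares in block $j$. Since one weighting of the \emph{users} controls the error in all blocks, the bound survives every weighting of the \emph{blocks}.

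\subsection{Related Work}

Instance optimality under differential privacy was studied by Asi and Duchi \cite{AD}, and the benchmark used here is from \cite{HLY}. In one dimension and under pure DP, Dong and Yi \cite{DY} showed that the optimal ratio is $\Theta(\log\log u/\varepsilon)$, and Dick et al.\ \cite{DKSS} treated a finer benchmark based on subsets. For sums of vectors of norm at most $U$, Dong, Sun and Yi \cite{DSY} obtained $\ell_2$ error $O((\sqrt{d\log(1/\delta)}+\log\log U)/\varepsilon)\cdot\max_i\|x_i\|_2$ under $(\varepsilon,\delta)$-DP. FriendlyCore \cite{TCKMS} adapts to an unknown diameter under approximate zCDP. Haghifam, Steinke and Ullman \cite{HSU} locate a dataset under zCDP with a sample size that is optimal up to logarithms. Joseph and Kulesza \cite{JK} choose an $\ell_2$ clipping bound for heavy-tailed data. Combinations of these tools come close to our upper bound for $k=1$, where our contribution is to close the remaining gaps. They do not address unknown weights.

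Other mechanisms shape the noise to the data. PLAN \cite{PLAN} and the estimators of Dagan et al.\ \cite{DJYZZ} optimize one chosen norm for concentrated distributions. On skewed data they can beat the diameter bound in that norm, so their guarantees are incomparable to ours. PLAN also showed that the random rotation of \cite{HLY} is not needed. Brown et al.\ \cite{BGSUZ} obtain affine-invariant error for Gaussian and subgaussian samples, whereas our guarantee is for every dataset.

We borrow several ideas. Summing dyadic buckets separately and testing them against the noise level appears in Dong et al.\ \cite{DLFSY}. Users who spread an $\ell_2$ budget unevenly appear in private set union \cite{GGKSSY,CCEZ}. The balance condition on our scales is a modification of the optimality condition for proportional fairness \cite{Kelly}. Our search for the scales uses exponential weights in the manner of Bayesian noisy search \cite{BZ} and online multivalid prediction \cite{GJNPR}. Our centering step combines the shrinking balls of CoinPress \cite{BDKU} with the backtracking of Feige et al.\ \cite{FRPU}. The lower bounds are packing arguments \cite{BS}, and packing over geometric scales is the source of the $\log\log u$ term in \cite{DY} as well.

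\section{Preliminaries}

\subsection{Concentrated Differential Privacy}

The size $n$ is public, and two datasets are neighbors if they differ in one point.

\begin{definition}[zCDP \cite{BS}]
A mechanism $M$ is $\rho$-zCDP if the R\'enyi divergence satisfies $D_\alpha(M(\D)\|M(\D'))\le\rho\alpha$ for all neighbors $\D,\D'$ and all $\alpha>1$.
\end{definition}

\begin{lemma}[\cite{BS}]\label{lem:zcdp}
\begin{enumerate}
\item Adding $\mathcal N(0,\frac{\Delta^2}{2\rho}\mathbf I)$ to a function of $\ell_2$ sensitivity $\Delta$ is $\rho$-zCDP.
\item An adaptive composition of mechanisms that are $\rho_1,\dots,\rho_T$-zCDP, followed by any post-processing, is $(\sum_t\rho_t)$-zCDP.
\item If $M$ is $\rho$-zCDP and $\D,\D'$ differ in at most $m$ points, then $D_\alpha(M(\D)\|M(\D'))\le m^2\rho\alpha$ for all $\alpha>1$.
\end{enumerate}
\end{lemma}

\subsection{Noisy Sums}

Our mechanism reads the data through one primitive. For a map $\phi$ from $\U^d$ to the unit ball of a Euclidean space, let
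\[
\NS(\phi,\rho')=\sum_{i=1}^n\phi(x_i)+\mathcal N\big(0,\tfrac{2}{\rho'}\mathbf I\big).
\]
The sum has sensitivity at most $2$, so this is $\rho'$-zCDP. We also use the following tail bound.

\begin{lemma}[\cite{LM}]\label{lem:tail}
If $g\sim\mathcal N(0,\mathbf I_b)$ and $t>0$, then $\Pr[\|g\|_2>\sqrt b+\sqrt{2t}]\le e^{-t}$.
\end{lemma}

We write $(t)_+=\max\{t,0\}$, and a maximum over the empty set is $0$. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. The notation $\tilde O$ also hides factors polylogarithmic in $n,d,u$ and $1/\beta$.

\section{Our Method}

We use the parameters
\[
K=\lceil\log_2(4du)\rceil,\quad \gamma=\frac{\beta}{4k},\quad L_0=\log\frac{K+3}{\gamma},\quad
\kappa_j^2=\frac{10^5(d_j+L_0)}{\rho},\quad \Gamma^2=\sum_{j=1}^k\kappa_j^2 .
\]
We have $L_0\le L+\log d+O(1)$ and $k\log d=k\log k+k\log(d/k)\le kL+d$. Also, $d+kL_0\le d(d_j+L_0)$. Therefore
\begin{equation}\label{eq:Gamma}
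\Gamma=O(c_2)\qquad\text{and}\qquad \Gamma\le\sqrt d\,\kappa_j\ \text{ for all } j.
\end{equation}

In Sections~\ref{sec:bucket} and~\ref{sec:scale} we assume $n\ge\Gamma$ and fix a public center $o\in\U^d$, which Section~\ref{sec:shift} will choose privately. Put
\[
z_{ij}=\|x_i^{(j)}-o^{(j)}\|_2,\qquad Z_j=\sum_i z_{ij}.
\]
Each $z_{ij}$ is either $0$ or lies in $[1,u\sqrt{d_j}]$.

\subsection{Bucketed-Mean Estimator}\label{sec:bucket}

Let $s=(s_1,\dots,s_k)$ be public scales with $\kappa_j\le s_j\le2^{K+1}\kappa_j$. Define the \emph{load} of user $i$ by
\[
Q_i(s,\lambda)=\sum_{j=1}^k\Big(\frac{\kappa_jz_{ij}}{s_j+\lambda z_{ij}}\Big)^2 .
\]
The \emph{surcharge} $\lambda_i(s)$ is the smallest $\lambda\in\{2^t\Gamma^2/n:t=0,1,2,\dots\}$ with $Q_i(s,\lambda)\le1$. It depends on the data only through $x_i$. Since $Q_i(s,\lambda)\le\Gamma^2/\lambda^2$ and $n\ge\Gamma$, it exists and is at most $2\Gamma$.

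Block $j$ has buckets $\ell=0,\dots,K+2$, with noise levels $\tau_{j\ell}=2^\ell\kappa_j$. In block $j$, user $i$ is assigned to the first bucket $\ell_{ij}$ whose noise level is at least $s_j+\lambda_i(s)z_{ij}$. Such a bucket exists, because \eqref{eq:Gamma} gives
\[
s_j+\lambda_i(s)z_{ij}\le(2^{K+1}+2du)\kappa_j\le2^{K+2}\kappa_j .
\]

Let $\phi(x_i)$ have one $d_j$-dimensional slot for each pair $(j,\ell)$. Slot $(j,\ell_{ij})$ holds $2^{-\ell_{ij}}(x_i^{(j)}-o^{(j)})$, and the other slots hold zero. We call $\NS(\phi,\rho/3)$ and multiply slot $(j,\ell)$ by $2^\ell$. This gives an estimate $\tilde G_{j\ell}$ of the bucket sum $G_{j\ell}=\sum_{i:\ell_{ij}=\ell}(x_i^{(j)}-o^{(j)})$. The estimator keeps only the buckets that stand out from their noise:
\[
M_s(\D)^{(j)}=o^{(j)}+\frac1n\sum_\ell\tilde G_{j\ell}\cdot\mathbf 1\big[\|\tilde G_{j\ell}\|_2>2\tau_{j\ell}\big].
\]

\begin{lemma}\label{lem:bucket}
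For any such $s$, $M_s$ is $(\rho/3)$-zCDP. With probability at least $1-\beta/4$, for all $j\in[k]$ and all $I\subseteq[n]$,
\[
n\|M_s(\D)^{(j)}-f(\D)^{(j)}\|_2\le24\min\{s_j,Z_j\}+\sum_{i\in I}z_{ij}+14\Big(\sum_{i\notin I}\lambda_i(s)z_{ij}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\lambda_i=\lambda_i(s)$. Privacy holds because $\|\phi(x_i)\|_2^2=\sum_j4^{-\ell_{ij}}z_{ij}^2\le Q_i(s,\lambda_i)\le1$ for every possible $x_i$.

We have $\sqrt{6/\rho}\,(\sqrt{d_j}+\sqrt{2L_0})\le\kappa_j$. By Lemma~\ref{lem:tail} and a union bound over the $k(K+3)$ buckets, with probability at least $1-\beta/4$ we have $\|\tilde G_{j\ell}-G_{j\ell}\|_2\le\tau_{j\ell}$ for all $j,\ell$. Assume this event. A bucket that is kept has $\|G_{j\ell}\|_2>\tau_{j\ell}$ and contributes error at most $\tau_{j\ell}$. A bucket that is dropped contributes error $\|G_{j\ell}\|_2\le3\tau_{j\ell}$. Hence
\[
n\|M_s(\D)^{(j)}-f(\D)^{(j)}\|_2\le\sum_\ell\min\Big\{3\tau_{j\ell},\sum_{i:\ell_{ij}=\ell}z_{ij}\Big\}.
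\]
The right side is at most $Z_j$. It remains to bound it by $24s_j+X+14Y$, where $X=\sum_{i\in I}z_{ij}$ and $Y^2=\sum_{i\notin I}\lambda_iz_{ij}^2$.

Let $\tau^*=4s_j+Y$. The buckets with $\tau_{j\ell}<\tau^*$ contribute at most $6\tau^*=24s_j+6Y$ in total. If $\tau_{j\ell}\ge\tau^*$ and $\ell_{ij}=\ell$, then minimality of $\ell_{ij}$ gives $\lambda_iz_{ij}>\tau_{j\ell}/2-s_j\ge\tau_{j\ell}/4$, and so $z_{ij}\le4\lambda_iz_{ij}^2/\tau^*$. These buckets therefore contribute at most $X+4Y^2/\tau^*\le X+4Y$.
\end{proof}

Small scales cause large surcharges, and large scales cause large noise. To see how to balance the two, consider
\[
\psi_j=\sum_i\frac{\lambda_iz_{ij}^2}{(s_j+\lambda_iz_{ij})^2},\qquad\text{which satisfies}\qquad
\sum_j\kappa_j^2\psi_j=\sum_i\lambda_iQ_i(s,\lambda_i).
\]
Suppose that $\psi_j=1$ for every $j$. A user with more than the minimum surcharge has load above $1/4$, so the identity gives $\sum_i\lambda_i=O(\Gamma^2)$. Also, $s_j^2\le\sum_i\lambda_iz_{ij}^2$ for each $j$. Lemma~\ref{lem:bucket} would then bound the squared error of the sum in every block by $O(\sum_i\lambda_iz_{ij}^2)$, and adding these bounds with weights $a_j^2$ would give ratio $O(\Gamma)$.

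\subsection{Private Scale Selection}\label{sec:scale}

The equations $\psi_j=1$ are coupled through the surcharges, and we do not try to solve them. Each block runs its own online search, treating the other blocks as an adversary. We show that the equations hold in a time-averaged sense, and that this is enough.

For $\theta\in[0,K]$, let $\chi_0(\theta)=1$ and $\chi_m(\theta)=-\min\{1,(\theta-m+1)_+\}$ for $m=1,\dots,K$. For positive weights $W_m$, the function $\sum_mW_m\chi_m(\theta)$ is continuous, strictly decreasing, and positive at $\theta=0$. Put
\[
P=\frac{n}{\min_j\kappa_j}\ge1,\qquad T=\lceil10^4PL_0\rceil,\qquad\eta=\frac{100L_0}{T}.
\]

\begin{algorithm}[htbp]
\caption{Private scale selection; \texttt{PrivScale}}
\begin{algorithmic}[1]
\STATE $W_{j,m}\gets1$ for all $j\in[k]$ and $m=0,\dots,K$
\FOR{$t=1,\dots,T$}
\STATE for each $j$, let $\theta_j^t$ be the root of $\sum_mW_{j,m}\chi_m(\theta)$ in $[0,K]$, or $K$ if there is none
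\STATE $\ell_j^t\gets\lfloor\theta_j^t\rfloor$ and $s_j^t\gets2^{\ell_j^t}\kappa_j$ for each $j$; \ $\lambda_i^t\gets\lambda_i(s^t)$ for each $i$
\STATE $\psi_{ij}^t\gets\lambda_i^tz_{ij}^2/(s_j^t+\lambda_i^tz_{ij})^2$ if $\ell_j^t<K$, and $\psi_{ij}^t\gets0$ if $\ell_j^t=K$
\STATE $g\gets\NS\big(x_i\mapsto(\kappa_j\psi_{ij}^t)_{j\in[k]},\ \rho/(3T)\big)$
\STATE $W_{j,m}\gets W_{j,m}\exp\big(\eta\,\chi_m(\theta_j^t)(g_j/\kappa_j-1)\big)$ for all $j,m$
\ENDFOR
\RETURN $s_j=2^{\bar\ell_j+1}\kappa_j$ for each $j$, where $\bar\ell_j$ is the lower median of $\ell_j^1,\dots,\ell_j^T$
\end{algorithmic}
\end{algorithm}

Since $\psi_{ij}^t\le z_{ij}/(s_j^t+\lambda_i^tz_{ij})$, we have $\sum_j(\kappa_j\psi_{ij}^t)^2\le Q_i(s^t,\lambda_i^t)\le1$. The scales $s^t$ depend only on earlier noisy answers. So every call is valid, and \texttt{PrivScale} is $(\rho/3)$-zCDP. The same inequality shows that $\psi_j^t:=\sum_i\psi_{ij}^t$ lies in $[0,P]$.

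\begin{lemma}\label{lem:track}
Fix $j$. With probability at least $1-2\gamma$,
\begin{align}
\frac1T\sum_t\psi_j^t&\le2,\label{eq:avg}\\
\frac1T\big|\{t:\ell_j^t\ge m\}\big|&\le\frac14+\frac1T\sum_{t:\ \ell_j^t\ge m-1}\psi_j^t\qquad\text{for all }m\in[K].\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $j$. In round $t$ we have $g/\kappa=\psi^t+\xi^t$. Here $\theta^t$ and $\psi^t$ are determined by the earlier rounds, and $\xi^t$ is a fresh centered Gaussian of variance $\sigma^2=6T/(\rho\kappa^2)$. The parameters satisfy $\eta\le\eta P\le0.01$ and $\eta\sigma^2\le0.01$.

In every round, $(\psi^t-1)\sum_mW_m\chi_m(\theta^t)\le0$. Indeed, either the sum is zero, or it is positive and $\theta^t=K$, in which case $\psi^t=0$. Let $\Phi_t$ be the total weight after round $t$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $|\chi_m|\le1$, we get
\[
\E[\Phi_t\mid\text{past}]\le e^{\eta^2\sigma^2/2}\sum_mW_me^{\eta\chi_m(\theta^t)(\psi^t-1)}\le\Phi_{t-1}\,e^{\eta^2\sigma^2/2+\eta^2(\psi^t-1)^2}.
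\]
So $\Phi_t\exp\big(-t\eta^2\sigma^2/2-\eta^2\sum_{t'\le t}(\psi^{t'}-1)^2\big)$ is a supermartingale starting at $K+1\le\gamma e^{L_0}$. Each final weight is at most $\Phi_T$. By Markov's inequality, with probability at least $1-\gamma$, for all $m$,
\[
\eta\sum_t\chi_m(\theta^t)(\psi^t-1+\xi^t)\le L_0+T\eta^2\sigma^2/2+\eta^2\sum_t(\psi^t-1)^2 .
\]
Likewise, $\sum_m\exp\big(-\eta\sum_t\chi_m(\theta^t)\xi^t-T\eta^2\sigma^2/2\big)$ has mean at most $K+1$. So with probability at least $1-\gamma$, for all $m$,
\[
-\eta\sum_t\chi_m(\theta^t)\xi^t\le L_0+T\eta^2\sigma^2/2 .
\]
Add the two inequalities, divide by $\eta T=100L_0$, and use $(\psi^t-1)^2\le1+P\psi^t$. With $\bar\psi=\frac1T\sum_t\psi^t$, this yields
\[
\frac1T\sum_t\chi_m(\theta^t)(\psi^t-1)\le0.04+0.01\bar\psi\qquad(m=0,\dots,K).
\]
The case $m=0$ gives $\bar\psi\le2$, so the right side is at most $0.06$. For $m\ge1$, inequality \eqref{eq:high} then follows from $\mathbf 1[\ell^t\ge m]\le-\chi_m(\theta^t)\le\mathbf 1[\ell^t\ge m-1]$.
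\end{proof}

The next lemma turns these time averages into a single weighting of the users.

\begin{lemma}\label{lem:cert}
Let $s$ be the output of \texttt{PrivScale}. With probability at least $1-\beta/2$, there are numbers $\nu_i\ge\lambda_i(s)$ with $\sum_i\nu_i\le209\,\Gamma^2$ such that, for all $j\in[k]$ and $I\subseteq[n]$,
\[
\min\{s_j,Z_j\}\le8(X_j+Y_j),\qquad\text{where } X_j=\sum_{i\in I}z_{ij},\quad Y_j=\Big(\sum_{i\notin I}\nu_iz_{ij}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Assume \eqref{eq:avg} and \eqref{eq:high} for all $j$, which fails with probability at most $2k\gamma=\beta/2$. Let $\bar\lambda_i=\frac1T\sum_t\lambda_i^t$ and $N_j=|\{i:z_{ij}\ne0\}|$, and define
\[
\nu_i=16\bar\lambda_i+\sum_{j:\ z_{ij}\ne0}\kappa_j^2/N_j .
\]

\emph{The total weight.} If $\lambda_i^t>\Gamma^2/n$, then $Q_i(s^t,\lambda_i^t/2)>1$, and hence $Q_i(s^t,\lambda_i^t)>1/4$. The blocks with $\ell_j^t=K$ contribute at most $\sum_jd_ju^2/4^K\le1/16$ to this load. So $\sum_j\kappa_j^2\psi_{ij}^t\ge\frac3{16}\lambda_i^t$ in this case. In all cases, therefore,
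\[
\lambda_i^t\le\Gamma^2/n+6\sum_j\kappa_j^2\psi_{ij}^t .
\]
Summing over $i$, averaging over $t$ and using \eqref{eq:avg} gives $\sum_i\bar\lambda_i\le13\Gamma^2$. Thus $\sum_i\nu_i\le209\Gamma^2$.

\emph{The final surcharges.} Fix $i$ and $j$. At least half of the rounds have $s_j^t\le s_j/2$, and at least three quarters have $\lambda_i^t\le4\bar\lambda_i$. So in at least a quarter of the rounds, the $j$-th term of $Q_i(s^t,\lambda_i^t)$ is at least the $j$-th term of $Q_i(s/2,4\bar\lambda_i)$. Summing over $j$,
\[
Q_i(s,8\bar\lambda_i)=\tfrac14Q_i(s/2,4\bar\lambda_i)\le\frac1T\sum_tQ_i(s^t,\lambda_i^t)\le1 .
\]
Since $\bar\lambda_i\ge\Gamma^2/n$, the interval $[8\bar\lambda_i,16\bar\lambda_i]$ contains an allowed value of the surcharge. Hence $\lambda_i(s)\le16\bar\lambda_i\le\nu_i$.

\emph{The scales, when $\bar\ell_j\ge1$.} A round with $\ell_j^t\ge\bar\ell_j-1$ has $s_j^t\ge s_j/4$. The denominator of $\psi_{ij}^t$ is at least $4s_j^t\lambda_i^tz_{ij}$ and at least $(s_j^t)^2$. So in such a round,
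\[
\psi_{ij}^t\le\min\{z_{ij}/s_j,\ 16\lambda_i^tz_{ij}^2/s_j^2\}.
\]
Apply \eqref{eq:high} with $m=\bar\ell_j$, for which the left side is at least $1/2$. Using the first bound for $i\in I$ and the second for $i\notin I$, we get $1/4\le X_j/s_j+Y_j^2/s_j^2$. Hence $s_j\le8(X_j+Y_j)$.

\emph{The scales, when $\bar\ell_j=0$.} Here $s_j=2\kappa_j$, and we may assume $N_j\ge1$, since otherwise $Z_j=0$. By Cauchy--Schwarz, $Y_j\ge(\kappa_j/N_j)\sum_{i\notin I}z_{ij}$. As $Z_j\ge N_j$, it follows that
\[
X_j+Y_j\ge\min\{1,\kappa_j/N_j\}\,Z_j\ge\min\{Z_j,\kappa_j\}\ge\tfrac12\min\{Z_j,s_j\}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:unshifted}
Let $n\ge\Gamma$ and fix $o\in\U^d$. Running \texttt{PrivScale} and then $M_s$ is $(2\rho/3)$-zCDP. With probability at least $1-3\beta/4$, the output $y$ satisfies, for all $a$, $p$ and $I\subseteq[n]$,
\[
n\|y-f(\D)\|_{a,p}=O\Big(\sum_{i\in I}\|x_i-o\|_{a,p}+c_p\max_{i\notin I}\|x_i-o\|_{a,p}\Big).
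\]
\end{theorem}

\begin{proof}
Privacy follows by composition. Lemmas~\ref{lem:bucket} and~\ref{lem:cert} give $n\|y^{(j)}-f(\D)^{(j)}\|_2\le206(X_j+Y_j)$ for all $j$ and $I$, on an event that does not involve $a$ or $p$. By the triangle inequality, $\|(a_jX_j)_j\|_p\le\sum_{i\in I}\|x_i-o\|_{a,p}$. For $p\ge2$, the triangle inequality in $\ell_{p/2}$ gives
\[
\|(a_jY_j)_j\|_p^2=\Big\|\sum_{i\notin I}\nu_i\,(a_j^2z_{ij}^2)_j\Big\|_{p/2}\le\sum_{i\notin I}\nu_i\|x_i-o\|_{a,p}^2\le209\,\Gamma^2\max_{i\notin I}\|x_i-o\|_{a,p}^2 .
\]
For $p<2$, combine the case $p=2$ with $\|\cdot\|_2\le\|\cdot\|_p\le k^{1/p-1/2}\|\cdot\|_2$ on $\mathbb R^k$. Finally, $\Gamma=O(c_2)$ by \eqref{eq:Gamma}.
\end{proof}

\subsection{Shifted-Bucketed-Mean Estimator}\label{sec:shift}

We now choose the center $o$, one block at a time. We zoom in on the data through balls of halving radius. A union bound over the zooming steps would lose a logarithm in the sample size, so we allow mistakes and undo them by backtracking. Rounding to the integer grid makes the steps at small radii cheap, which gives $\log u$ in place of $\log(du)$.

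Fix a block of size $b$. Until the end of the proof of Lemma~\ref{lem:center}, $x_i\in\U^b$ denotes the restriction of the $i$-th point to this block. Level $\ell\ge0$ has radius and cost
\[
r_\ell=2^{1-\ell}u\sqrt b,\qquad h_\ell=\Big\lceil\min\big\{b,\ \max\{r_\ell\sqrt b,\ b/\log_2(2b)\}\big\}\Big\rceil .
\]
Note that $h_0=b$ and $1\le h_{\ell+1}\le h_\ell\le2h_{\ell+1}$. Let $S=\sum_{\ell:\,r_\ell\ge1/4}h_\ell$. There are $O(\log u)$ levels with $r_\ell\ge\sqrt b$, each of cost $b$. The other $O(\log 2b)$ levels in the sum have total cost $O(b)$. So $S=O(b\log u)$. The total cost allowed is
\[
H=\max\{16S,\lceil\log(1/\gamma)\rceil\}.
\]

\begin{algorithm}[htbp]
\caption{Private centering of one block, with budget $\rho'$ per call; \texttt{PrivCenter}}
\begin{algorithmic}[1]
\STATE start with a stack that holds the root node $(0,0)$, that is, the point $0$ at level $0$
\WHILE{the top node $(y,\ell)$ has $h_\ell$ at most $H$ minus the number of calls made so far}
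\STATE record the point $y$ with weight $h_\ell$
\STATE let $\pi(x)$ be the projection of $x-y$ onto the ball of radius $4r_\ell$ about the origin
\STATE make $h_\ell$ calls to $\NS\big(x\mapsto(\pi(x),\|\pi(x)\|_2)/(4\sqrt2r_\ell),\ \rho'\big)$
\STATE let $(\tilde\pi,\tilde t)$ be the average of the answers, multiplied by $4\sqrt2r_\ell/n$
\IF{$\tilde t\le2r_\ell$}
\STATE push $(y',\ell+1)$, where $y'$ is a point of $\U^b$ nearest to $y+\tilde\pi$
\ELSE
\STATE pop the top node, unless it is the root
\ENDIF
\ENDWHILE
\RETURN the center of a smallest ball that is centered at a recorded point and contains more than half of the recorded weight
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:center}
\texttt{PrivCenter} is $H\rho'$-zCDP. If $n^2\rho'\ge64\cdot10^5$, then with probability at least $1-\gamma$ its output is within distance $\frac{1202}{n}\sum_i\|x_i-\bar x\|_2$ of the block mean $\bar x$.
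\end{lemma}

\begin{proof}
At most $H$ calls are made, which gives privacy. Let $x^*$ be a data point that minimizes $v=\frac1n\sum_i\|x_i-x^*\|_2$. Then $\|x^*-\bar x\|_2\le v\le\frac2n\sum_i\|x_i-\bar x\|_2$. So it suffices to show that the output is within $600v$ of $x^*$.

\emph{Bad steps are rare.} Call an iteration of the loop a \emph{step}. Consider a step with radius $r$ and cost $h$. The noise $(\xi,\xi_0)$ in $(\tilde\pi,\tilde t)$ has independent $\mathcal N(0,\sigma^2)$ coordinates, where $\sigma^2=64r^2/(\rho'n^2h)\le r^2/(10^5h)$. Call the step \emph{good} if
\[
|\xi_0|\le r/2\qquad\text{and}\qquad\sum_{q=1}^b\xi_q^2\,\mathbf 1[|\xi_q|\ge1/4]\le r^2/256,
\]
and \emph{bad} otherwise. The probability of being bad increases with $\sigma$, so to bound it take $\sigma^2=r^2/(10^5h)$. We have
\[
\E\exp\Big(\frac{\xi_q^2\,\mathbf 1[|\xi_q|\ge1/4]}{4\sigma^2}\Big)\le1+\sqrt2\,\Pr\big[|\mathcal N(0,2\sigma^2)|\ge\tfrac14\big]\le1+3e^{-1/(64\sigma^2)}\le1+3e^{-h/r^2}.
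\]
Moreover, $be^{-h/r^2}\le h$. This is clear if $h=b$. Otherwise $h\ge r\sqrt b$, and then $e^{-h/r^2}\le e^{-b/h}\le h/b$. By Markov's inequality, given the past, the step is bad with probability at most
\[
2e^{-10^5h/8}+e^{3h-10^5h/1024}\le e^{-40h}.
\]
It follows that the product of $\exp(40h\cdot\mathbf 1[\text{bad}]-h)$ over the steps is a supermartingale. Let $B_\ell$ be the number of bad steps at level $\ell$, with $B_{-1}=0$. The total cost is at most $H$, so with probability at least $1-e^{-H}\ge1-\gamma$,
\begin{equation}\label{eq:bad}
\sum_\ell h_\ell B_\ell\le H/20 .
\end{equation}

\emph{What a good step does.} For a node $(y,\ell)$, write $\delta=\|y-x^*\|_2$ and $r=r_\ell$. Call the node \emph{sound} if $\delta\le20v+r/2$. The root is sound. We claim:
\begin{itemize}
\item[(a)] If a good step pushes, then $\delta\le4\max\{r,v\}$ and the new node is sound.
\item[(b)] A good step at a sound node with $r\ge21v$ pushes.
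\end{itemize}
Claim (b) holds because $\tilde t\le\delta+v+r/2\le21v+r\le2r$.

For (a), suppose first that $\delta>4\max\{r,v\}$. Then $\|\pi(x_i)\|_2\ge4r(1-\|x_i-x^*\|_2/\delta)$ for each $i$. So $\tilde t\ge3r-r/2$, and the step does not push. Now suppose that $\delta\le4\max\{r,v\}$. Then $\|\pi(x^*)-(x^*-y)\|_2=(\delta-4r)_+\le4v$. Since $\pi$ is $1$-Lipschitz, $y+\tilde\pi=x^*+\zeta+\xi$ with $\|\zeta\|_2\le5v$. An integer nearest to $\zeta_q+\xi_q$ is zero unless $\max\{|\zeta_q|,|\xi_q|\}\ge1/4$, and its absolute value is at most $2|\zeta_q+\xi_q|\le4\max\{|\zeta_q|,|\xi_q|\}$. As $x^*\in\U^b$, this gives
\[
|y'_q-x^*_q|\le4|\zeta_q|+4|\xi_q|\,\mathbf 1[|\xi_q|\ge1/4].
\]
Hence $\|y'-x^*\|_2\le20v+r/4=20v+r_{\ell+1}/2$, which proves (a).

\emph{Most of the weight is near $x^*$.} Call a step \emph{far} if its node has $\delta>200v$. The far steps at level $\ell$ are of three kinds.
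\begin{itemize}
\item Bad steps. There are at most $B_\ell$ of these.
\item Good steps that do not push. A sound node with $\delta>200v$ has $r\ge21v$, so by (b) the node is unsound. It is therefore not the root, and it is popped. By (a) it was pushed by a bad step. So there are at most $B_{\ell-1}$ such steps.
\item Good steps that push. If there is one, then (a) gives $4r_\ell\ge\delta>200v$, so $r_{\ell+1}\ge21v$. Also $\delta\ge1$, being a nonzero distance between integer points, so $r_\ell\ge1/4$. By (a) and (b), each pop at level $\ell+1$ is a bad step or removes a node pushed by a bad step. The pushes from level $\ell$ outnumber these pops by at most one. So there are at most $1+B_{\ell+1}+B_\ell$ such steps.
\end{itemize}
By \eqref{eq:bad}, the far steps have total cost at most
\[
S+\sum_\ell h_\ell(B_{\ell-1}+2B_\ell+B_{\ell+1})\le S+5\sum_\ell h_\ell B_\ell\le5H/16 .
\]
The total recorded weight is at least $H-b\ge15H/16$. So at least two thirds of it lies within $200v$ of $x^*$. The ball chosen in the last line therefore has radius at most $400v$, and it contains a point within $200v$ of $x^*$. Its center is within $600v$ of $x^*$.
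\end{proof}

Our full mechanism $M$ is as follows. Let $H_j$ be the value of $H$ for block $j$. Run \texttt{PrivCenter} on every block with $\rho'=\rho/(3\sum_jH_j)$, and concatenate the results to form $o$. Then run \texttt{PrivScale} to get $s$, and return $M_s(\D)$.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $A$ such that the following holds for all $\rho>0$ and all
\[
n\ge A\sqrt{\big(d\log u+k\log(k/\beta)\big)/\rho}.
\]
The mechanism $M$ is $\rho$-zCDP. For every $\D$, with probability at least $1-\beta$, for all $a\in\mathbb R^k_{>0}$ and $p\in[1,\infty]$ simultaneously,
\[
\|M(\D)-f(\D)\|_{a,p}\le\frac An\,\min_{C\ge0}\Big\{\sum_{i=1}^n\big(\|x_i-f(\D)\|_{a,p}-C\big)_++c_pC\Big\}\le A\,c_p\,\frac{w_{a,p}(\D)}{n}.
\]
\end{theorem}

\begin{proof}
We have $\sum_jH_j=O(d\log u+k\log(k/\beta))$. The same bound holds for $d+kL$, because $\log\log(2u)\le\log u$. For large $A$, the assumption on $n$ thus gives $n\ge\Gamma$ and $n^2\rho'\ge64\cdot10^5$. Each of the three stages is $(\rho/3)$-zCDP, so $M$ is $\rho$-zCDP.

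With probability at least $1-k\gamma-3\beta/4=1-\beta$, the conclusions of Lemma~\ref{lem:center} (for every block) and of Theorem~\ref{thm:unshifted} all hold. Assume this event and fix $a$, $p$ and $C$. Write $t_i=\|x_i-f(\D)\|_{a,p}$ and $B=\sum_i(t_i-C)_+$. By Lemma~\ref{lem:center} and the triangle inequality in $\ell_p$,
\[
\Delta:=\|o-f(\D)\|_{a,p}\le\frac{1202}{n}\sum_it_i\le1202\,(C+B/n).
\]
If $c_p\ge n$, apply Theorem~\ref{thm:unshifted} with $I=[n]$. It bounds $n$ times the error by $O(\sum_it_i+n\Delta)=O(B+nC)=O(B+c_pC)$.

If $c_p<n$, apply it with $I=\{i:t_i>2C\}$. Then $\sum_{i\in I}t_i\le2B$ and $|I|C\le B$. So $n$ times the error is
\[
O\big(2B+2c_pC+(|I|+c_p)\Delta\big)=O(B+c_pC).
\]
This proves the first inequality. The second follows by taking $C=w_{a,p}(\D)\ge\max_it_i$.
\end{proof}

\begin{remark}
We count real arithmetic operations and assume $\rho\le1$. \texttt{PrivCenter} takes polylogarithmically many steps per block, since $h_\ell\ge b/\log_2(2b)$, and the averaged noise of a step can be drawn at once. So the first and last stages take $\tilde O(nd)$ time. \texttt{PrivScale} has $T=\tilde O(n)$ rounds, each taking $\tilde O(nk)$ time. For $k=1$ it asks at most $K+1$ distinct queries. Their exact sums can be cached, which brings the total time to $\tilde O(nd)$.
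\end{remark}

\subsection{Statistical Mean Estimation}

Since $M$ is never told the weights, they may depend on an unknown distribution.

\begin{corollary}
Let $\D$ consist of i.i.d.\ samples from a distribution on $\U^d$ with mean $\mu$. Let $\beta=0.1$, and let $n$ be as in Theorem~\ref{thm:main}. Fix any weights $a$ and any $q\ge2$, and write $m_t=(\E\|x-\mu\|_{a,2}^t)^{1/t}$. With probability at least $2/3$,
\[
\|M(\D)-\mu\|_{a,2}=O\Big(\frac{m_2}{\sqrt n}+m_q\Big(\frac{c_2}{n}\Big)^{1-1/q}\Big).
\]
\end{corollary}

\begin{proof}
If $m_q=0$, the output is exact with probability $1-\beta$, so assume $m_q>0$. The sampling error $F=\|f(\D)-\mu\|_{a,2}$ has mean at most $m_2/\sqrt n$. Apply Theorem~\ref{thm:main} with $C=C_0+F$, where $C_0=m_q(n/c_2)^{1/q}$. Each term of the sum is at most $(\|x_i-\mu\|_{a,2}-C_0)_+$, whose mean is at most $m_q^q/C_0^{q-1}=m_q(c_2/n)^{1-1/q}$. Since $c_2=O(n)$, we also have $c_2C/n=m_q(c_2/n)^{1-1/q}+O(F)$. Markov's inequality completes the proof.
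\end{proof}

\begin{remark}
Take $k=d$ and let $1/a_j$ be the standard deviation of coordinate $j$, assumed positive. If the coordinates are uncorrelated, the corollary bounds the Mahalanobis error, although the mechanism never estimates a variance.
\end{remark}

\section{Lower Bounds}\label{sec:lb}

In this section $\rho\le1/8$. We bound, in turn, the benchmark, the sample size and the ratio. All the bounds come from the following form of the packing argument of \cite{BS}.

\begin{lemma}\label{lem:pack}
Let $M$ be $\rho$-zCDP, let $m\ge1$ be an integer, and let $N\ge1$. Let $(\D,\D',E)$ be a random triple, independent of the coins of $M$, in which $\D$ and $\D'$ differ in at most $m$ points and $E$ is a set of outputs. If $\Pr[M(\D)\in E]\ge0.66$ and $\Pr[M(\D')\in E]\le\beta/N$, then
\[
m\ge2\qquad\text{and}\qquad m\ge\sqrt{\log(N/\beta)/(10\rho)} .
\]
\end{lemma}

\begin{proof}
For a fixed triple, Lemma~\ref{lem:zcdp}(3) with $\alpha=2$ and Cauchy--Schwarz give $\Pr[M(\D)\in E]^2\le e^{2\rho m^2}\Pr[M(\D')\in E]$. By Jensen's inequality, this also holds for the random triple. Hence $2\rho m^2\ge\log(0.43N/\beta)$. Since $N/\beta\ge3$, the right side exceeds both $1/4$ and $\frac15\log(N/\beta)$.
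\end{proof}

The next two theorems restate bounds from \cite{HLY,Vadhan} for an arbitrary norm, and the second adds the dependence on $\beta$.

\begin{theorem}\label{thm:bench}
In any norm, a dataset $\D$ of diameter $w$ has $w/(2n)\le\mathcal R_{\text{in-nbr}}(\D)\le w/n$.
\end{theorem}

\begin{proof}
The constant mechanism that outputs $f(\D)$ gives the upper bound. For the lower bound, overwrite one endpoint of a diameter with the other to get $\D'$. Then $\|f(\D)-f(\D')\|=w/n$. If some mechanism had error below $w/(2n)$ with probability $2/3$ on both datasets, Lemma~\ref{lem:pack} would apply with $m=N=1$ and $\beta=1/3$. This contradicts $m\ge2$.
\end{proof}

\begin{theorem}\label{thm:n}
If a $\rho$-zCDP mechanism has a finite ratio for some norm, then
\[
n=\Omega\Big(\sqrt{(d\log u+\log(1/\beta))/\rho}\Big).
\]
\end{theorem}

\begin{proof}
On $n$ copies of a point $v$, the mechanism must output $v$ with probability at least $1-\beta$. Let $\D$ be this dataset for a uniform $v\in\U^d\setminus\{0\}$, let $\D'$ be all zeros, and let $E=\{v\}$. Apply Lemma~\ref{lem:pack} with $m=n$ and $N=u^d-1$.
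\end{proof}

\begin{theorem}\label{thm:ratio}
Fix $p\in[1,\infty]$, and let $M$ be $\rho$-zCDP.
\begin{enumerate}
\item If $M$ has ratio $c$ for the ordinary $\ell_p$ norm on $\mathbb R^d$, then $c=\Omega(\sqrt{d/\rho})$.
\item If $n\ge k$ and $M$ has ratio $c$ for the family $\{\|\cdot\|_{a,p}:a\in\mathbb R_{>0}^k\}$, then
\[
c=\Omega\big(k^{1/p}\min\{\sqrt{L/\rho},\ n/k\}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $m=\max\{1,\lceil9c\rceil\}$, and suppose first that $m\le n$. A greedy packing and Hoeffding's inequality give a set $V\subseteq\{0,1\}^d$ with $0\in V$, $|V|\ge e^{d/8}$, and pairwise Hamming distances above $d/4$. The $\ell_p$ balls of radius $d^{1/p}/9$ around its points are disjoint. Let $\D_v$ consist of $m$ copies of $v$ and $n-m$ zeros. For each $v\in V$, the vector $\frac nmM(\D_v)$ lies in the ball around $v$ with probability at least $1-\beta$. Apply Lemma~\ref{lem:pack} to $\D_v$ and $\D_0$, with $v$ uniform in $V\setminus\{0\}$ and $N=|V|-1\ge e^{d/8}/2$. This gives $m\ge2$ and $m=\Omega(\sqrt{d/\rho})$. If instead $m>n$, the same two conclusions follow from Theorem~\ref{thm:n}. Finally, $m\ge2$ implies $c\ge m/18$.

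(2) Let $m=\max\{1,\lceil1600c/k^{1/p}\rceil\}$. If $m\ge2$, then $c\ge k^{1/p}m/3200$. So we are done if $m>n/k$, and we may assume $km\le n$.

Reserve a group of $m$ users for each block. For $v\in\U^k$, let $\D_v$ be the dataset in which the users of group $j$ hold $v_j$ in the first coordinate of block $j$, and all other entries are zero. For an output vector, let $y_j$ be $n/m$ times the first coordinate of its block $j$.

Suppose that the guarantee holds on $\D_v$. Take $a_j=1/v_j$ on the support of $v$, and let the other weights tend to infinity. The diameter stays at most $2$. Therefore
\[
y_j=0\ \text{ for } j\notin\operatorname{supp}v,\qquad
\big\|(y_j/v_j-1)_{j\in\operatorname{supp}v}\big\|_p\le2c/m\le k^{1/p}/800 .
\]
In particular, at most $k/200$ indices in the support have $|y_j-v_j|>v_j/4$.

Now give $v$ a uniformly random support of size $h=\lceil k/2\rceil$. Choose its nonzero entries independently and uniformly from the $G=\lceil\log_2u\rceil$ powers of two in $\U$. Let $j$ be uniform in the support, and let $v'$ be $v$ with entry $j$ set to zero. Let $E$ be the set of outputs for which $y$ vanishes outside $\operatorname{supp}v$ and $|y_j-v_j|\le v_j/4$. Then
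\[
\Pr[M(\D_v)\in E]\ge0.99(1-\beta)\ge0.66 .
\]
Given $v'$, the pair $(j,v_j)$ is uniform among $N=(k-h+1)G$ possibilities. The corresponding sets $E$ are pairwise disjoint. Every output in them violates the guarantee on $\D_{v'}$, because $y_j\ne0$. Hence $\Pr[M(\D_{v'})\in E]\le\beta/N$. Since $k\log(2u)\le3N$ and $N/\beta\ge3$, we have $L\le2\log(N/\beta)$. Lemma~\ref{lem:pack} now gives $m\ge2$ and $m=\Omega(\sqrt{L/\rho})$.
\end{proof}

For $p=2$, the family in part (2) contains the ordinary $\ell_2$ norm. So the two parts together give $c=\Omega(\sqrt{(d+kL)/\rho})$ whenever $n\ge k\sqrt{L/\rho}$, which matches Theorem~\ref{thm:main}. For $k=1$ no condition on $n$ is needed, since Theorem~\ref{thm:n} already forces $n=\Omega(\sqrt{L/\rho})$.

The last bound shows that coordinate scalings cannot be replaced by arbitrary linear maps.

\begin{theorem}
Let $n\ge d\ge2$. If a $\rho$-zCDP mechanism has ratio $c$ for the family of norms $x\mapsto\|Ax\|_2$ with $A$ an invertible matrix, then $c=\Omega\big(\min\{d^{3/2}\sqrt{\log u/\rho},\ n\}\big)$.
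\end{theorem}

\begin{proof}
By continuity, whenever the guarantee holds, it holds for singular $A$ too. Let $h=\lfloor d/2\rfloor$ and $m=\max\{1,\lceil200c/h\rceil\}$. If $m\ge2$, then $c\ge hm/400$, so we may assume $hm\le n$. For each $j\in[h]$, let a group of $m$ users hold $(e_j,t_j)$. Here $e_j$ is the $j$-th basis vector of $\mathbb R^h$, and the $t_j$ are independent and uniform in $\U^{d-h}$. All other users hold zero. Call this dataset $\D$.

Suppose that the guarantee holds on $\D$. Let $A$ be the projection onto the orthogonal complement of the span of the data. This shows that the output has the form $\frac mn\sum_jy_j(e_j,t_j)$. The functionals $x\mapsto\sum_{j\le h}\pm x_j$ then give $\sum_j|y_j-1|\le2c/m\le h/100$. So $y_j\ne0$ for at least $99\%$ of the indices.

Choose $j\in[h]$ uniformly. Let $E$ be the set of vectors of the above form with $y_j\ne0$, and let $\D'$ be $\D$ with group $j$ set to zero. Then $\Pr[M(\D)\in E]\ge0.66$. Given $j$ and $\D'$, the sets $E$ for the $N=u^{d-h}$ values of $t_j$ are disjoint, because a vector in $E$ determines $y$ and then $t_j$. They also avoid the span of $\D'$, so $\Pr[M(\D')\in E]\le\beta/N$. Lemma~\ref{lem:pack} gives $m\ge2$ and $m=\Omega(\sqrt{d\log u/\rho})$.
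\end{proof}

\section{Extension to the Local Model}

In the local model there is no trusted curator, and the sequence of messages sent by each user must be $\rho$-zCDP with respect to that user's point. Our mechanism carries over because it only asks for noisy sums, and each user can compute its own surcharge.

\begin{theorem}
Let $A$ be the constant of Theorem~\ref{thm:main}, and let $n\ge A^2(d\log u+k\log(k/\beta))/\rho$. There is an interactive $\rho$-zCDP protocol in the local model that satisfies the error bound of Theorem~\ref{thm:main} with $\sqrt n\,c_p$ in place of $c_p$.
\end{theorem}

\begin{proof}
The analyzer runs $M$ with privacy parameter $\rho/n$, for which the assumption of Theorem~\ref{thm:main} holds. To answer a call $\NS(\phi,\rho')$, it broadcasts $\phi$, and user $i$ replies with $\phi(x_i)+\mathcal N(0,\frac{2}{n\rho'}\mathbf I)$. The sum of the replies has exactly the distribution of the central answer. Each reply is $n\rho'$-zCDP, and these budgets add up to at most $\rho$.
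\end{proof}

For $k=1$ the ratio is $O(\sqrt{n(d+\log\log(2u)+\log(1/\beta))/\rho})$. This improves on the local ratio
\[
O\Big(\big(\sqrt d+\log^2(du)\log\tfrac{du}{\beta}\big)\sqrt{n\log\tfrac{nd}{\beta}\big/\rho}\Big)
\]
of \cite{HLY}. However, their protocol has three rounds, while ours has $\tilde O(\sqrt{n\rho})$. We do not know whether the ratio for $k=d$ can be attained in a constant number of rounds.

\end{document}
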